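\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,mathtools,enumitem,hyperref}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tl}{\tilde{\lambda}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erfc}{erfc}
\allowdisplaybreaks[2]

\title[Sharp eigenvalue rigidity for truncations]{Sharp eigenvalue rigidity in the spiral order for truncations of random unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the eigenvalues of an $m\times m$ truncation of an $n\times n$ Haar unitary matrix, listed in spiral order. We strengthen the concentration inequalities of Meckes and Stewart for the counting function and for individual bulk eigenvalues, and extend them to all $1\le m<n$ with absolute constants. For $m/n$ bounded away from $1$, we prove a matching lower bound for each bulk eigenvalue, at all distances not close to the largest possible one. When $n-m\to\infty$, bulk eigenvalues of growing index have Gaussian fluctuations with an explicit variance. The largest deviation among the first $M$ eigenvalues has a Gumbel limit as $M\to\infty$, provided that their predicted locations lie in the bulk and away from the unit circle. Finally, as $m\to\infty$, the largest deviation over the whole bulk tends to zero in probability if and only if $(n-m)/(\log\log m)^2\to\infty$.
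\end{abstract}

\maketitle

\section{Introduction}

Fix integers $1\le m<n$, draw $U$ from Haar measure on $\mathbb{U}(n)$, and keep only its first $m$ rows and columns. The resulting truncation has its eigenvalues in the unit disc. Write
\[L=n-m,\qquad \alpha=\frac mn .\]
By a theorem of Petz and R\'effy \cite{PR}, for fixed $\alpha$ and large $n$ the eigenvalues fill the disc $\{|z|^2<\alpha\}$, with about $L/(\pi(1-|z|^2)^2)$ of them per unit area. Meckes and Stewart \cite{MS} refined this to a statement about individual eigenvalues, using the spiral order of \cite{MM}.

To describe that order, let
\[r_t=\frac{t}{\sqrt{L+t^2}}\quad(t\ge0),\qquad R_k=\{r_k\le|z|<r_{k+1}\}\quad(k=0,1,\dots),\]
and define the spiral coordinate
\[\xi(z)=k^2+(2k+1)\frac{\arg z}{2\pi},\qquad z\in R_k,\quad \arg z\in(0,2\pi].\]
Label the eigenvalues so that $\xi(\lambda_1)<\dots<\xi(\lambda_m)$, that is, annulus by annulus, and by argument within each annulus.\footnote{The displayed definition of the order in \cite{MS} compares exact moduli. The counting functions and proofs there use the order described here, as in \cite{MM}. If exact moduli were compared, $\arg\lambda_p$ would be uniformly distributed.} The counting function is
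\[\n(y)=\#\{p:\xi(\lambda_p)\le y\}.\]
The variable $\n_{k,\theta}$ of \cite{MS} is $\n(k^2+(2k+1)\frac{\theta}{2\pi})$. The predicted location of $\lambda_p$ is
\[\tl_p=r_k\exp\Big(2\pi i\,\frac{p-k^2}{2k+1}\Big),\qquad k=\lceil\sqrt p\,\rceil-1 .\]

\begin{thm}[E.\ Meckes and K.\ Stewart {\cite[Theorem 3]{MS}}]\label{T:MS}
Suppose that $\alpha$ is bounded away from $0$ and $1$, that $k=\lceil\sqrt p\,\rceil-1\ge1$, and that $r_{k+1}^2\le\alpha(1-\sqrt{2\log(m+1)/m})$. Then
\[
\P\Big[|\lambda_p-\tl_p|\ge\tfrac{s}{\sqrt{L+k^2}}\Big]\le
\begin{cases}
2\exp\Big[-\frac{s^2}{C_\alpha(k+1)\sqrt{\log(k+1)}}\Big],&0\le s\le2\pi k,\\[4pt]
2\exp[-c_\alpha s^2],&s>2\pi k.
\end{cases}
\]
\end{thm}

Our aim is to find the true size of these deviations. Neither exponent in Theorem \ref{T:MS} turns out to be sharp, and upper bounds hold with no assumption on $\alpha$. Below, $c$ and $C$ are positive constants which may change from line to line. They are absolute unless a subscript or the text says otherwise.

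The fluctuations are governed by the function
\[\ell(y)=\sqrt{y(1+y/L)}.\]
To define the bulk for all $n$ and $m$, put $b_j=j^2-\E\n(j^2)$. This sequence is nonnegative and increasing. Let $k_*$ be the largest integer with $k_*^2\le m$ and $b_{k_*}\le4$. The \emph{bulk} consists of the indices $p\le k_*^2$. In limit theorems we leave out its last annulus, and require $p\le p_*:=(k_*-1)^2$. By \cite[Lemma 5]{MS}, the bulk contains every index covered by Theorem \ref{T:MS}. Lemma \ref{L:mean} shows that for large $m$ one always has $k_*^2\ge cm/\log m$, and that $k_*^2\ge m-C_\delta\sqrt{m\log m}$ if $\alpha\le1-\delta$.

We start with the counting function.

\begin{thm}\label{T:count}
Let $1\le m<n$, $y\ge1$ and $t\ge0$, and put
\[\Psi_y(t)=\frac{t^2}{\ell(y)}+\frac{t^2\min\{t,y\}}{\ell(y)^2}.\]
Then
\[\P\big[|\n(y)-\E\n(y)|\ge t\big]\le2e^{-c\Psi_y(t)}.\]
If $y\le\lfloor\sqrt m\rfloor^2$ and $t\le\E\n(y)$, then this probability is also at least $ce^{-C\Psi_y(t)}$.
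\end{thm}

For $y\le k_*^2$ the mean lies between $y-4$ and $y$. The exponent in the corresponding result \cite[Theorem 2]{MS} is of order $\min\{t^2/\sqrt{y\log y},\,t\}$.

Our main result is the sharp form of Theorem \ref{T:MS}.

\begin{thm}\label{T:main}
Let $2\le p\le m<n$ and $k=\lceil\sqrt p\,\rceil-1$. For $s\ge0$, put $h=(s-2k)_+$ and
\[\Phi_p(s)=\frac{s^2}{\ell(k^2)}+h^2\min\{hs,\;m-p+1\}.\]
\begin{enumerate}[label=\textup{(\Roman*)}]
\item For every $s\ge Cb_{k+1}$, and for every $s\ge0$ if $p\le k_*^2$,
\[\P\Big[|\lambda_p-\tl_p|\ge\tfrac{s}{\sqrt{L+k^2}}\Big]\le Ce^{-c\Phi_p(s)}.\]
\item Let $\delta>0$. If $\alpha\le1-\delta$, $p\le k_*^2$ and $\frac{s}{\sqrt{L+k^2}}\le1+|\tl_p|-\delta$, then
\[\P\Big[|\lambda_p-\tl_p|\ge\tfrac{s}{\sqrt{L+k^2}}\Big]\ge c_\delta e^{-C_\delta\Phi_p(s)}.\]
\end{enumerate}
\end{thm}

Some restriction on $s$ is needed in (II), because $|\lambda_p-\tl_p|$ never exceeds $1+|\tl_p|$. As an illustration, suppose that $\alpha\le1-\delta$ and that $p$ is a bulk index with $m-p\ge\delta n$. In the range of (II), the exponent is then of order
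\[\frac{s^2}{k}+s\,(s-2k)_+^3 .\]
So the logarithm in the first bound of Theorem \ref{T:MS} disappears, the exponent $s^2$ in the second becomes $s^4$, and neither can be improved further.

\begin{cor}\label{C:var}
Let $v_p=\pi^{3/2}|\tl_p|/\sqrt{n-m}$. For all $m<n$, $2\le p\le k_*^2$ and $x\ge0$,
\[\P\big[|\lambda_p-\tl_p|\ge x\sqrt{v_p}\big]\le Ce^{-cx^2},\qquad \var(\lambda_p)\le\E|\lambda_p-\tl_p|^2\le Cv_p .\]
\end{cor}

The remaining results are asymptotic. The first shows that $v_p$ is the asymptotic variance, and identifies the best constant in the Gaussian tail.

\begin{thm}\label{T:clt}
Suppose that $n-m\to\infty$, $p\to\infty$ and $p\le p_*$. Then $\var(\lambda_p)\sim v_p$, and
\[\frac{|\tl_p|}{i\tl_p}\cdot\frac{\lambda_p-\tl_p}{\sqrt{v_p}}\]
converges in distribution to a real standard Gaussian variable. If $x\to\infty$ with $x\sqrt{v_p}=o(|\tl_p|)$, then
\[\P\big[|\lambda_p-\tl_p|\ge x\sqrt{v_p}\big]=e^{-(1+o(1))x^2/2}.\]
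\end{thm}

Next we find the limit law of the largest deviation. Let
\[\kappa(x)=e^{-x^2}-\sqrt\pi\,x\erfc(x),\qquad x\ge0.\]

\begin{thm}\label{T:gumbel}
Suppose that $M\to\infty$, $M\le p_*$ and $|\tl_M|\to r\in[0,1)$, and put $w=\sqrt{1-r^2}$. Then for every real $x$,
\[
\P\Big[\max_{2\le p\le M}\frac{|\lambda_p-\tl_p|^2}{v_M}\le\log M-\log\log M+\log\frac{8(1-\kappa(w))^2}{\pi w^4}+2x\Big]\longrightarrow e^{-e^{-x}}.
\]
\end{thm}

For example, if $m/n\to\alpha\in(0,1)$, one may take $M=p_*$ and $r=\sqrt\alpha$. The largest deviation in the bulk is then asymptotic, in probability, to
\[\pi^{3/4}\Big(\frac{\alpha}{1-\alpha}\Big)^{1/4}\frac{\sqrt{\log n}}{n^{1/4}}.\]
Lastly, we determine how many rows and columns must be removed for the whole bulk to be rigid.

\begin{thm}\label{T:threshold}
Let $m\to\infty$ and $n=n(m)>m$. Then $\max_{2\le p\le p_*}|\lambda_p-\tl_p|\to0$ in probability if and only if
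\[\frac{n-m}{(\log\log m)^2}\to\infty .\]
\end{thm}

The closest other work concerns counting statistics. Rider \cite{Ri} found radial and angular number variances for the Ginibre ensemble. The variance in centered discs, including for truncations, was found by Akemann, Byun and Ebke \cite{ABE}, and perimeter laws for general sets in normal matrix models appear in \cite{ADM,MMO}. Exponential moments of disc counts are expanded in \cite{Ch}, and for truncations with $n-m$ fixed in \cite{ACM}. Fenzl and Lambert \cite{FL} obtained precise deviations for disc counts in Ginibre and hyperbolic ensembles. For the former they proved the Jancovici--Lebowitz--Manificat law \cite{JLM} and identified $\kappa$ as the limiting covariance. Theorem \ref{T:count} is a non-asymptotic form of the first two regimes of that law, uniform in $n$ and $m$. The main new results are Theorems \ref{T:main} and \ref{T:clt}--\ref{T:threshold}.

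As in \cite{Gus,MM,MS}, we reach individual eigenvalues through the counting function. All our sharpness statements concern the spiral order. Optimal transport, which is free to choose the matching, is a different problem with a smaller average displacement; see \cite{Ja} for the Ginibre case.

\section{Means and Variances}

The eigenvalues form a determinantal point process on the unit disc \cite{ZS,PR}. Its kernel with respect to Lebesgue measure is the projection kernel
\begin{equation}\label{E:kernel}
K(z,z')=\frac L\pi\big[(1-|z|^2)(1-|z'|^2)\big]^{\frac{L-1}2}\sum_{j=0}^{m-1}\binom{L+j}{j}(z\overline{z'})^j .
\end{equation}
By Kostlan's theorem (\cite{Ko}, \cite[Theorem 26]{HKPV}), the set of squared moduli is distributed as a set of independent $\mathrm{Beta}(j,L)$ variables, $1\le j\le m$. Let $X_1,\dots,X_m$ be the images of these variables under $x\mapsto Lx/(1-x)$, and let
\[D(y)=\#\{j\le m:X_j\le y\}.\]
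The sequences $(\n(j^2))_j$ and $(D(j^2))_j$ then have the same law.

Let $\Pi$ be a unit-rate Poisson process, let $G$ be an independent gamma variable with shape $L$ and mean $1$, and put $Y_y=\Pi(yG)$. Since $X_j$ is distributed as the $j$th point of $\Pi$ divided by $G$,
\begin{equation}\label{E:dual}
\P[X_j\le y]=\P[Y_y\ge j].
\end{equation}
The variable $Y_y$ is negative binomial: it is a sum of $L$ independent geometric variables, and has mean $y$ and variance $\ell(y)^2$. These laws form a natural exponential family. Consequently the Cram\'er rate function of $Y_y$ is
\[I_y(x)=\int_y^x\frac{x-\mu}{\ell(\mu)^2}\,d\mu,\]
and this is also the relative entropy of $Y_x$ with respect to $Y_y$. Throughout, $\zeta$ is a standard Gaussian variable and $\varphi$ is its density.

\begin{lemma}\label{L:NB}
Let $y\ge1$, $t\ge0$ and $\ell=\ell(y)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E(y-t-Y_y)_+\le\ell e^{-t^2/(4\ell^2)}$ and $\E(Y_y-y-t)_+\le\ell e^{-t\min\{t,y\}/(16\ell^2)}$.
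\item $\E(Y_y-y)_+=\E(y-Y_y)_+\ge c\ell$, and both $\P[Y_y>y]$ and $\P[Y_y<y]$ are at least $c$.
\item The $L^1$-Wasserstein distance between $Y_y$ and $y+\ell\zeta$ is at most $C(1+y/L)$.
\item For integers $0\le j\le y$, $\P[Y_y\le j]\ge e^{-C(1+I_y(j))}$. If also $j\ge1$, then $\P[Y_y=j]\ge ce^{-I_y(j)}/\ell(j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\ell(\cdot)$ is increasing and $\ell(2y)\le2\ell$. Hence $I_y(y-t)\ge t^2/(2\ell^2)$ for $t\le y$, and $I_y(y+t)\ge t\min\{t,y\}/(8\ell^2)$. By Cauchy--Schwarz, each expectation is at most $\ell$ times the square root of the corresponding tail probability. Now apply Chernoff's bound.

(b) We have $\E(Y_y-y)^4=3\ell^4+\ell^2+6\ell^4/L\le10\ell^4$. H\"older's inequality gives $\E|Y_y-y|\ge c\ell$, and Cauchy--Schwarz then bounds the two probabilities.

(c) By Esseen's theorem \cite{Es}, the Wasserstein distance between an i.i.d.\ sum and the Gaussian with the same mean and variance is at most $C$ times the ratio of the third absolute central moment of a summand to its variance. Our summands have variance $V=\frac yL(1+\frac yL)$ and fourth central moment $V+9V^2$. The ratio is therefore at most $\sqrt{1+9V}\le3(1+y/L)$.

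(d) The entropy inequality gives
\[\P[Y_j\le j]\,\log\frac1{\P[Y_y\le j]}\le I_y(j)+\log2,\]
and $\P[Y_j\le j]\ge c$, by (b) or because $Y_0=0$. Next, $\P[Y_y=j]=e^{-I_y(j)}\P[Y_j=j]$, and by Stirling's formula
\[\P[Y_j=j]=\frac{L}{L+j}\binom{L+j}{j}\frac{j^jL^L}{(L+j)^{L+j}}\ge\frac{c}{\ell(j)}.\qedhere\]
\end{proof}

For $y\ge1$, write $y^-=\lfloor\sqrt y\rfloor^2$ and $y^+=\lceil\sqrt y\,\rceil^2$. Note that
\[y-y^-\le2\sqrt y\le2\ell(y),\qquad y^+-y\le3\ell(y),\qquad \ell(y^+)\le4\ell(y^-).\]

\begin{lemma}\label{L:mean}
We have $b_j=\E(Y_{j^2}-m)_+$. The function $\E\n(y)$ is linear between consecutive squares. Its slope lies in $[0,1]$, and is at least $c$ for $y\le(\lceil\sqrt m\,\rceil+1)^2$. Moreover,
\begin{equation}\label{E:mean}
\min\{y,m\}-3\ell(y)\le\E\n(y)\le\min\{y,m\}\qquad(y\ge1),
\end{equation}
and $\E\n(y)\ge y-4$ for $y\le k_*^2$. For large $m$ we have $k_*^2\ge cm/\log m$, and $k_*^2\ge m-C_\delta\sqrt{m\log m}$ if $\alpha\le1-\delta$.
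\end{lemma}

\begin{proof}
Linearity follows from rotation invariance. By \eqref{E:dual}, $\E D(y)=\E\min\{Y_y,m\}$, which gives the formula for $b_j$. The derivative of $\E D(y)$ is $\E[G;Y_y<m]\in[0,1]$. For $y\le(\sqrt m+2)^2$ it is at least
\[\E[G;G\le1]\;\P\big[\Pi((\sqrt m+2)^2)<m\big].\]
Both factors are positive, and have positive limits as $L\to\infty$ and $m\to\infty$ respectively. They are therefore bounded below.

The lower bound in \eqref{E:mean} follows from $\E\n(y)\ge\E D(y^-)\ge\min\{y^-,m\}-\ell(y^-)$. The other bounds on the mean hold because $\n\le m$ and $y-\E\n(y)$ is nonnegative and increasing.

For the last claims, apply Lemma \ref{L:NB}(a) with $t=m-y$. It gives $\E(Y_y-m)_+\le4$ for $y=cm/\log m$, since $\ell(y)^2\le2y^2$. If $\alpha\le1-\delta$, it gives the same for $y=m-C_\delta\sqrt{m\log m}$, since then $\ell(y)^2\le m/\delta$.
\end{proof}

We turn to covariances. Let $q$ be the piecewise linear function with $q(j)=j^2$ at the integers, so that $t\mapsto\n(q(t))$ counts eigenvalues along $t$ turns of the spiral. Put
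\[\Gamma(j,k)=\cov(\n(j^2),\n(k^2)).\]

\begin{lemma}\label{L:cov}
For $1\le s\le t$,
\begin{equation}\label{E:cov}
\cov\big(\n(q(s)),\n(q(t))\big)=\int_0^1\Gamma(\lfloor s+u\rfloor,\lfloor t+u\rfloor)\,du+\mathcal E,
\end{equation}
where $0\le\mathcal E\le\min\{3s,\,C+2b_{\lfloor s\rfloor+1}\}$. For integers $1\le j\le k\le k_*$,
\begin{equation}\label{E:Gamma}
\Gamma(j,k)=\E\Big(\sqrt{\ell(j^2)^2+\ell(k^2)^2}\;\zeta-(k^2-j^2)\Big)_++O\Big(1+\frac{k^2}L\Big).
\end{equation}
Finally, $\var\n(y)\le C\ell(y)$ for all $y\ge1$, and $\var\n(y)\ge c\ell(y)$ for $1\le y\le\lfloor\sqrt m\rfloor^2$.
\end{lemma}

\begin{proof}
Write $s=j+\tau$ and $t=k+\tau'$, with $j,k$ integers and $\tau,\tau'\in[0,1)$. Let $S\subset R_j$ and $S'\subset R_k$ be the sectors with arguments in $(0,2\pi\tau]$ and $(0,2\pi\tau']$. Let $\n_A$ denote the number of eigenvalues in $A$, so that
\[\n(q(s))=\n(j^2)+\n_S,\qquad\n(q(t))=\n(k^2)+\n_{S'}.\]
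If $A$ is rotation invariant, then $\cov(\n_S,\n_A)=\tau\cov(\n_{R_j},\n_A)$, and likewise for $S'$. Expanding both sides of \eqref{E:cov} therefore gives
\[\mathcal E=\cov(\n_S,\n_{S'})-\min\{\tau,\tau'\}\cov(\n_{R_j},\n_{R_k}).\]
This equals $-\cov(\n_S,\n_{R_k\setminus S'})$ if $\tau\le\tau'$, and $-\cov(\n_{R_j\setminus S},\n_{S'})$ otherwise. In both cases
\[\mathcal E=\iint_{A\times A'}|K|^2,\]
where $A\subset R_j$ and $A'\subset R_k$ are sectors over disjoint arcs. In particular, $0\le\mathcal E\le\int_{R_j}K(z,z)\,dz\le2j+1\le3s$.

Let $K_\infty$ be the kernel \eqref{E:kernel} with the sum extended to infinity. Then $K_\infty-K$ is a projection kernel, so the integral of $|K_\infty-K|^2$ over $A\times A'$ is at most $\int_{R_j}(K_\infty-K)(z,z)\,dz\le b_{j+1}$. If the arguments of $z\in R_j$ and $z'\in R_k$ differ by $\theta$, then
\[
\frac{|K_\infty(z,z')|^2}{K_\infty(z,z)K_\infty(z',z')}=\Big(1+\frac{|z-z'|^2}{(1-|z|^2)(1-|z'|^2)}\Big)^{-L-1}\le\big(1+2jk\sin^2\tfrac\theta2\big)^{-2}.
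\]
Here we used $|z-z'|^2\ge4|zz'|\sin^2\frac\theta2$, the bound $|z|/(1-|z|^2)\ge j/\sqrt L$ and its analogue for $z'$, and the inequality $(1+a/L)^{L+1}\ge(1+a/2)^2$ for $a\ge0$. The measure $K_\infty(z,z)\,dz$ is rotation invariant and gives mass $2j+1$ to $R_j$. Also, when one of two disjoint arcs is rotated by $\theta$, it meets the other in a set of length at most $|\theta|$. Hence
\[\iint_{A\times A'}|K_\infty|^2\le Cjk\int_0^\pi\frac{\theta\,d\theta}{(1+cjk\theta^2)^2}\le C,\]
and so $\mathcal E\le C+2b_{j+1}$.

Now let $Y$ and $Y'$ be independent copies of $Y_{j^2}$ and $Y_{k^2}$, where $j\le k$. By \eqref{E:dual},
\[\Gamma(j,k)=\sum_{a=1}^m\P[X_a\le j^2]\,\P[X_a>k^2]=\E(\min\{Y,m\}-Y')_+ .\]
This differs from $\E(Y-Y')_+$ by at most $b_j$, so Lemma \ref{L:NB}(c) gives \eqref{E:Gamma}. It also shows that $\Gamma(j,j)\le\sqrt2\,\ell(j^2)$. If $j^2\le m$, then
\[\Gamma(j,j)\ge\P[Y\ge j^2]\,\E(j^2-Y')_+\ge c\,\ell(j^2)\]
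by Lemma \ref{L:NB}(b). The variance bounds follow from \eqref{E:cov} with $s=t$.
\end{proof}

\section{Concentration}

By \cite[Theorem 7]{HKPV}, the number of eigenvalues in any Borel set is distributed as a sum $S$ of independent Bernoulli variables. If $\sigma^2=\var S$, then $\sigma^2\le\E S$, and Bernstein's inequality gives
\begin{equation}\label{E:Bern}
\P[|S-\E S|\ge t]\le2\exp\Big(-\frac{t^2}{2\sigma^2+t}\Big).
\end{equation}
We also use Feller's form of Cram\'er's theorem for bounded independent summands \cite{Fe}: if $\sigma\ge C$ and $0\le x\le c\sigma$, then
\begin{equation}\label{E:Feller}
\P[\pm(S-\E S)\ge x\sigma]=\P[\zeta\ge x]\,\exp\Big(O\Big(\frac{1+x^3}\sigma\Big)\Big).
\end{equation}
For deviations larger than the variance, we use the independence of the $X_j$ instead.

\begin{lemma}\label{L:radial}
Let $y\ge1$, and let $a\ge0$ and $J\ge1$ be integers. Then
\begin{align}
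\P[D(y)\ge a+J]&\le\big(eJ^{-1}\,\E(Y_y-a)_+\big)^J,\label{E:up}\\
\P[D(y)\le a]&\le\big(eJ^{-1}\,\E(a+J-Y_y)_+\big)^J\qquad\text{if }a+J\le m,\label{E:down}\\
-\log\P[X_j>y\text{ for all }a<j\le m]&\le C\ell(y)+C\sum_{a\le j\le\min\{y,m-1\}}(1+I_y(j)).\label{E:push}
\end{align}
\end{lemma}

\begin{proof}
If independent events have probabilities summing to $\mu$, then at least $J$ of them occur with probability at most $\mu^J/J!\le(e\mu/J)^J$. For \eqref{E:up}, apply this to the events $\{X_j\le y\}$ with $j>a$. For \eqref{E:down}, apply it to the events $\{X_j>y\}$ with $j\le a+J$. In both cases \eqref{E:dual} bounds $\mu$.

The probability in \eqref{E:push} is $\prod_{j=a}^{m-1}\P[Y_y\le j]$. Lemma \ref{L:NB}(d) bounds the factors with $j\le y$. Each remaining factor is at least $c$, and hence at least $\exp(-C\P[Y_y>j])$. It remains to note that $\sum_{j>y}\P[Y_y>j]\le\E(Y_y-y)_+\le\ell(y)$.
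\end{proof}

\begin{proof}[Proof of Theorem \ref{T:count}]
Write $\ell=\ell(y)$, and let $A$ be a large absolute constant. For $t\le A\ell$, the upper bound follows from \eqref{E:Bern} and Lemma \ref{L:cov}.

Let $t>A\ell$ and $J=\lfloor t/4\rfloor$. For the lower tail, put $a=\lfloor\E\n(y)-t\rfloor$, which we may assume to be nonnegative. By \eqref{E:mean}, $a+J\le\min\{m,y^--t/2\}$. Since $J\ge e\ell$, inequality \eqref{E:down} and Lemma \ref{L:NB}(a) give
\[\P[\n(y)\le a]\le\P[D(y^-)\le a]\le e^{-ct^3/\ell^2}.\]
By \eqref{E:mean}, the upper tail event is empty unless $y\le m$. In that case $a=\lceil\E\n(y)+t\rceil-J$ is at least $y^++t/2$. Since $J\ge e\ell(y^+)$, inequality \eqref{E:up} gives
\[\P[\n(y)\ge a+J]\le\P[D(y^+)\ge a+J]\le e^{-ct^2\min\{t,y\}/\ell^2}.\]
As $\ell\le\sqrt2\,y$, the second term of $\Psi_y(t)$ is at least a constant times the first when $t>A\ell$. The upper bound follows.

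For the lower bound, if $\ell\ge C$ and $t\le c\ell$, use \eqref{E:Feller} and Lemma \ref{L:cov}. Otherwise $\ell\le C(1+t^2/\ell)$. Put $a=\lfloor\E\n(y)-t\rfloor\ge0$, so that $y^+-a+1\le t+C\ell$. We have
\[\sum_{a\le j\le y^+}I_{y^+}(j)\le\int_a^{y^+}\frac{\mu-a}{\mu}\cdot\frac{\mu-a+1}{1+\mu/L}\,d\mu\le\frac{(y^+-a+1)^3}{\ell(y^+)^2},\]
because both factors of the integrand are nondecreasing. By \eqref{E:push},
\[-\log\P[\n(y)\le a]\le-\log\P[D(y^+)\le a]\le C\Big(\ell+\frac{t^3}{\ell^2}\Big)\le C(1+\Psi_y(t)).\qedhere\]
\end{proof}

We now consider a single eigenvalue. Given $p\ge2$, write
\[k=\lceil\sqrt p\,\rceil-1,\quad d=\frac1{\sqrt{L+k^2}},\quad g=\sqrt{1+\frac{k^2}L},\quad\ell=\ell(k^2)=kg,\quad\xi_p=\xi(\lambda_p).\]
Then $|\tl_p|=kd$ and $v_p=\pi^{3/2}d^2\ell$. The link with the counting function is
\begin{equation}\label{E:inv}
\{\xi_p\le y\}=\{\n(y)\ge p\}.
\end{equation}

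\begin{lemma}\label{L:geom}
If $|\xi_p-p|\le k$, then $\lambda_p=\tl_pe^{i\pi(\xi_p-p)/k}+O(d)$. Consequently
\[\frac{|\lambda_p-\tl_p|}{d}=2k\sin\frac{\pi|\xi_p-p|}{2k}+O(1),\]
and this lies between $2|\xi_p-p|-C$ and $\pi|\xi_p-p|+C$.
\end{lemma}

\begin{proof}
We have $(k-1)^2<\xi_p<(k+2)^2$, so $\big||\lambda_p|-r_k\big|\le2d$. Modulo $2\pi$, the arguments of $\lambda_p$ and $\tl_p$ are $2\pi q^{-1}(\xi_p)$ and $2\pi q^{-1}(p)$. Between $p$ and $\xi_p$, the slope of $q^{-1}$ is $\frac1{2k}+O(k^{-2})$. The arguments therefore differ by $\pi(\xi_p-p)/k+O(1/k)$. Since $r_k=kd$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
The two terms of $\Phi_p$ correspond to two kinds of motion. By sliding along the spiral, $\lambda_p$ can reach any distance from $\tl_p$ up to the diameter $2kd$ of its circle. To go further it must move outward by $hd$, and push the intervening eigenvalues ahead of it. We treat the two motions separately in each part. Let $Q$ denote the probability in the statement.

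\medskip
\noindent{\bf (I, A) Motion along the spiral.} Assume that $s\ge C_0b_{k+1}$, where $C_0$ is a large absolute constant. This suffices for (I), because $\Phi_p(s)$ is bounded for $s\le4C_0$.

Let $C_0b_{k+1}/4\le t\le k$. Lemma \ref{L:mean} gives $\E\n(p-t)\le p-t$ and
\[\E\n(p+t)\ge p-b_{k+1}+ct\ge p+ct/2.\]
By \eqref{E:inv} and Theorem \ref{T:count},
\begin{equation}\label{E:xi}
\P[|\xi_p-p|>t]\le4e^{-ct^2/\ell}.
\end{equation}
If $C\le s\le3k$, take $t=s/4$ and apply Lemma \ref{L:geom}. Since bounded $s$ is trivial, we obtain
\begin{equation}\label{E:IA}
Q\le Ce^{-cs^2/\ell}\qquad\text{for }s\le3k.
\end{equation}

\medskip
\noindent{\bf (I, B) Outward motion.} We claim that for a large absolute constant $A$,
\begin{equation}\label{E:IB}
Q\le\exp\big(-ch^2\min\{hs,m-p+1\}\big)\qquad\text{if }gh\ge A.
\end{equation}
On the event in question, $|\lambda_p|^2\ge(k+h)^2d^2=(k^2+hs)/(L+k^2)$. We may thus assume that $hs<L$, and then
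\[\frac{L|\lambda_p|^2}{1-|\lambda_p|^2}\ge\frac{L(k^2+hs)}{L-hs}\ge k^2+t,\qquad t:=g^2hs.\]
It follows that $\n(y)\le p-1$ for $y=(k^2+t)^-$.

From $hs<L$ we get $k^2+t\le2k^2+hs\le\min\{s^2,2k^2+L\}$. Hence $\ell(y)\le2gs$. Also, since $t\ge Ags$,
\[y-(p-1)\ge(k^2+t-2s)-(k^2+2k)\ge t-3s\ge t/2.\]
Put $J=\min\{\lfloor t/4\rfloor,m-p+1\}$. By \eqref{E:down} and Lemma \ref{L:NB}(a),
\[Q\le\Big(\frac{2e\,gs}{J}\,e^{-g^2h^2/256}\Big)^J .\]

We check that $gs/J\le Cgh$. This is clear if $J=\lfloor t/4\rfloor$. It is also clear if $s>3k$, since then $s<3h$. In the remaining case, $gs\le3\ell$, and Lemma \ref{L:NB}(b) gives
\[\frac{3\ell}{C_0}\ge b_{k+1}\ge\E(Y_p-m)_+\ge c\ell-(m-p).\]
So $J=m-p+1\ge c\ell/2$ if $C_0$ is large enough, as required. For $A$ large we conclude that $Q\le e^{-Jg^2h^2/512}$, which implies \eqref{E:IB}.

It remains to combine the two estimates.
\begin{itemize}
\item If $gh\ge A$ and $s\le3k$, take the geometric mean of \eqref{E:IA} and \eqref{E:IB}.
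\item If $gh\ge A$ and $s>3k$, the second term of $\Phi_p(s)$ is at least $s^2/9$, so \eqref{E:IB} suffices.
\item If $gh<A$ and $s\le3k$, then either $h=0$ or $h^3s\le A^3s/g\le A^3s^2/\ell$, so \eqref{E:IA} suffices.
\item If $gh<A$ and $s>3k$, then $s<3A$ and $\Phi_p(s)$ is bounded.
\end{itemize}
This proves (I).

\medskip
\noindent{\bf (II, A) Motion along the spiral.} In part (II), constants may depend on $\delta$. We have $k\le\ell\le Ck$. Suppose that $s\le c_0k$ and $k\ge k_0$, with $c_0$ small and $k_0$ large. By Lemma \ref{L:geom}, for $t=s+C$,
\[Q\ge\P[\xi_p\le p-t]-\P[\xi_p<p-k].\]
The variable $\n(p-t)$ has mean at least $p-t-4$ and variance of order $k$. By \eqref{E:inv} and \eqref{E:Feller}, the first term is at least $ce^{-Cs^2/k}$. By \eqref{E:xi}, the second is at most $4e^{-ck}$. For suitable $c_0$ and $k_0$ the second is at most half the first, and (II) follows.

\medskip
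\noindent{\bf (II, B) Outward motion.} In the remaining cases,
\begin{equation}\label{E:kbig}
k\le C(1+s^2/\ell).
\end{equation}
Put $\rho=(k+h+\delta/4)d$. If $h=0$, then $(k+h)d\le\sqrt\alpha\le1-\delta/2$. If $h>0$, then $(k+h)d=sd-|\tl_p|\le1-\delta$. In both cases $\rho\le1-\delta/4$.

Let $j$ be the least integer with $r_j\ge\rho$, and let $y=(j+1)^2$. The inverse of $t\mapsto r_t$ has derivative $\sqrt L(1-r^2)^{-3/2}$ at $r$. Therefore
\[k+1\le j\le k+C(1+h),\qquad y\le CL,\qquad\ell(y)\le Cj.\]

Consider the rotation invariant event $F=\{\n(j^2)=p-1,\ \n(y)=p\}$. On $F$, the only eigenvalue in $R_j$ is $\lambda_p$, so its argument is conditionally uniform. If the angle $\theta$ between $\lambda_p$ and $-\tl_p$ is at most $\sqrt{\delta/(2k)}$, then
\[|\lambda_p-\tl_p|\ge\rho+kd\cos\theta\ge(2k+h)d\ge sd.\]
Thus $Q\ge ck^{-1/2}\,\P[F]$. Moreover,
\[\P[F]\ge\P[X_a\le j^2\text{ for all }a<p]\cdot\P[j^2<X_p\le y]\cdot\P[X_a>y\text{ for all }p<a\le m].\]

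Since $p\le j^2$, each $\P[X_a\le j^2]$ with $a<p$ is at least $c$, by Lemma \ref{L:NB}(b). The first factor is therefore at least
\[\exp\Big(-C\sum_{a<p}\P[Y_{j^2}<a]\Big)\ge e^{-C\ell(y)}.\]
Differentiating \eqref{E:dual} shows that $X_p$ has density $\frac px\P[Y_x=p]$ at $x$. By Lemma \ref{L:NB}(d), the second factor is at least $cj^{-1}e^{-I_y(p)}$. The third factor is bounded by \eqref{E:push}. For $p\le a\le y$, the inequality $\ell(\mu)^2\ge\mu$ gives
\[I_y(a)\le\frac{(y-k^2)^2}{y}\le C(1+h)^2.\]
Also $y-k^2\le C(1+h)(k+h)$. Altogether,
\[-\log Q\le C(k+h)+C(1+h)^2\min\{(1+h)(k+h),\,m-p+1\}.\]
If $h\le1$, this is at most $Ck$. If $h>1$, it is at most $Ck+Ch^2\min\{hs,m-p+1\}$. By \eqref{E:kbig}, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:var}]
Apply Theorem \ref{T:main}(I) with $sd=x\sqrt{v_p}$, so that $s^2/\ell=\pi^{3/2}x^2$. Integrating the tail bound gives the second claim.
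\end{proof}

\section{Limit Laws}

\begin{proof}[Proof of Theorem \ref{T:clt}]
Put $\sigma^2=\ell/\sqrt\pi$, so that $\sqrt{v_p}=\pi d\sigma$. The hypotheses give $\sigma\to\infty$ and
\[\frac{\ell}{k^2}=\frac{1+k^2/L}{\ell}=\sqrt{\frac1{k^2}+\frac1L}\to0.\]
In particular $\sigma=o(k)$. By Lemmas \ref{L:mean} and \ref{L:cov}, uniformly for $|y-p|\le k$,
\[\E\n(y)=y+O(1),\qquad\var\n(y)=(1+o(1))\sigma^2.\]
Thus \eqref{E:inv} and \eqref{E:Feller} show that $(\xi_p-p)/\sigma$ converges in distribution to $\zeta$. By Lemma \ref{L:geom}, with probability tending to one,
\[\frac{|\tl_p|}{i\tl_p}(\lambda_p-\tl_p)=\pi d(\xi_p-p)+O\Big(d+\frac{d(\xi_p-p)^2}k\Big).\]
The Gaussian limit follows. Corollary \ref{C:var} gives uniform integrability of the square of the normalized deviation, and hence $\var(\lambda_p)\sim v_p$.

In the last claim, $x\sigma=o(k)$, and so also $x=o(\sigma)$. By \eqref{E:inv} and \eqref{E:Feller}, for each fixed $a>0$,
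\[\P[|\xi_p-p|\ge ax\sigma]=e^{-(1+o(1))a^2x^2/2}.\]
By \eqref{E:xi}, the probability that $|\xi_p-p|>k$ is at most $4e^{-ck^2/\sigma^2}$, which is negligible in comparison. Apply Lemma \ref{L:geom}, and let $a$ tend to $1$ from above and from below.
\end{proof}

Theorem \ref{T:gumbel} requires the joint law of many counts. For a bounded complex function $f$, let $S_f=\sum_pf(\lambda_p)-\E\sum_pf(\lambda_p)$, and let
\[V(f)=\E|S_f|^2=\frac12\iint|f(z)-f(z')|^2|K(z,z')|^2\,dz\,dz'.\]
The next lemma is a variant of an estimate of Breuer and Duits \cite{BD}.

\begin{lemma}\label{L:laplace}
If $\|f\|_\infty\le1/4$, then $\E e^{S_f}=\exp\big(\frac12\E S_f^2+O(\|f\|_\infty V(f))\big)$.
\end{lemma}

\begin{proof}
Let $\K$ be the projection with kernel $K$, and let $A_t=\K e^{tf}\K$, acting on the range of $\K$. Then
\[\E e^{tS_f}=e^{-t\tr(\K f\K)}\det A_t.\]
For complex $t$ with $|t|\,\|f\|_\infty\le1/2$ we have $\|A_t-I\|\le2/3$. So $F(t)=\log\E e^{tS_f}$ is analytic there, and
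\[F'(t)=\tr\big(A_t^{-1}\K e^{tf}(I-\K)f\K\big).\]
The squared Hilbert--Schmidt norms of $(I-\K)f\K$ and $\K e^{tf}(I-\K)$ are $V(f)$ and $V(e^{tf})$, and $V(e^{tf})\le e|t|^2V(f)$. Hence $|F(t)/t^2|\le CV(f)$ on this disc. The Schwarz lemma, applied to $F(t)/t^2-F''(0)/2$ at $t=1$, gives the claim.
\end{proof}

We also need the extremes of the limiting Gaussian process. Note that
\[\kappa(x)=\sqrt\pi\,\E(\sqrt2\,\zeta-2x)_+\]
is convex and decreases from $1$ to $0$. For $w>0$, let
\[\kappa_w(t)=\int_0^1\kappa\big(w\lfloor|t|+u\rfloor\big)\,du\]
be the linear interpolation of $\kappa(w|t|)$ between the integers. By P\'olya's criterion, it is the covariance of a stationary centered Gaussian process $W_w$, which has a continuous version. Put
\[\mu_w(u)=(1-\kappa(w))\,u\,\varphi(u).\]

\begin{lemma}\label{L:pickands}
If $u\to\infty$, $H\to\infty$ and $Hu\varphi(u)\to0$, then $\P[\max_{[0,H]}W_w>u]\sim H\mu_w(u)$, uniformly for $w$ in compact subsets of $(0,\infty)$.
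\end{lemma}

\begin{proof}
Fix $w$, and call this probability $P(H)$. We have $\kappa_w(t)=1-(1-\kappa(w))|t|$ for $|t|\le1$, and $\kappa_w(t)\log t\to0$ as $t\to\infty$. Pickands' theorems \cite[Theorems 12.2.9 and 12.3.4]{LLR}, whose constant equals $1$ in this case, state that
\[P(1)\sim\mu_w(u),\qquad P\big(\tau/\mu_w(u)\big)\to1-e^{-\tau}\quad(\tau>0).\]
Since $P$ is increasing and subadditive,
\[\frac{P(\tau/\mu_w(u))}{\lceil\tau/(H\mu_w(u))\rceil}\le P(H)\le\lceil H\rceil P(1).\]
Letting $u\to\infty$ and then $\tau\to0$ proves the claim for fixed $w$. Since $\kappa_w$ decreases in $w$, Slepian's inequality shows that $P(H)$ increases in $w$. Together with the continuity of $\kappa$, this gives uniformity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:gumbel}]
We replace the eigenvalues by the counting function on a grid, compare its values on finitely many blocks with independent Gaussian processes, and then count the blocks that contain an exceedance.

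Constants in this proof may depend on $r$ and $x$. Put $T=q^{-1}(M)\sim\sqrt M$ and $\Lambda=\lceil\log T\rceil$. Since $r<1$, the ratio $T^2/L$ is bounded. Let $u>0$ be any sequence with
\begin{equation}\label{E:u}
u^2=\log M-\log\log M+\log\frac{8(1-\kappa(w))^2}{\pi w^4}+2x+o(1),
\end{equation}
and define
\[
Z(t)=\frac{\n(q(t))-\E\n(q(t))}{\pi^{-1/4}\sqrt{\ell(t^2)}},\qquad u_t=u\sqrt{\frac{r_T}{r_t}},\qquad w_t=\frac{t}{\ell(t^2)}=\sqrt{1-r_t^2}.
\]

\medskip
\noindent{\bf (A) Reduction to a grid.} If $p\le q(\epsilon T)$, then $v_p\le C\epsilon v_M$. Fix $\epsilon>0$ so small that, by Corollary \ref{C:var}, each such $p\ge2$ satisfies
\[\P\big[|\lambda_p-\tl_p|>u\sqrt{v_M}\big]\le CM^{-2}.\]
These indices can be ignored.

Starting at $T$ and moving left, lay down half-open blocks whose lengths alternate between $\Lambda^2$ (long) and $\Lambda$ (short), until $\epsilon T$ is passed. They cover an interval $(t_0,T]$ with $t_0\sim\epsilon T$. Let $t_B$ be the right endpoint of the block $B$, and let $\mathcal G=T+\Lambda^{-4}\mathbb Z$. Take independent standard Gaussians $\zeta_t$, $t\in\mathcal G$, independent of $U$, and define
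\[Z'(t)=Z(t)+\Lambda^{-2}\zeta_t,\qquad E_B=\Big\{\max_{t\in B\cap\mathcal G}|Z'(t)|>u_{t_B}\Big\}.\]

With probability tending to one, $|\zeta_t|\le\Lambda$ on $\mathcal G\cap(t_0,T]$, and for all $y,y'\in[1,(\lceil T\rceil+1)^2]$,
\begin{equation}\label{E:good}
|\n(y)-y|\le C\Lambda\sqrt T,\qquad|\n(y')-\n(y)-(y'-y)|\le C\Lambda\big(\sqrt{|y'-y|}+\Lambda\big).
\end{equation}
For integers $y,y'$ this follows from \eqref{E:Bern}, Lemmas \ref{L:mean} and \ref{L:cov}, and a union bound. Monotonicity extends it to real $y,y'$.

Assume these bounds, and let $q(t_0)\le p\le M$. Then \eqref{E:inv} gives $|\xi_p-p|\le C\Lambda\sqrt T$. Since $\n(\xi_p)=p$, the second bound in \eqref{E:good} gives
\[\xi_p-p=p-\n(p)+O(\Lambda^{3/2}T^{1/4}).\]
By Lemma \ref{L:geom},
\[|\lambda_p-\tl_p|/\sqrt{v_p}=|Z(q^{-1}(p))|+O(1/\Lambda).\]
By \eqref{E:good} again, $Z$ varies by $O(1/\Lambda)$ over distances $\Lambda^{-4}$, and the points $q^{-1}(p)$ are spaced $O(1/T)$ apart. Finally, $u\sqrt{v_M/v_p}=u_{t_B}+O(1/\Lambda)$ when $q^{-1}(p)\in B$.

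Thus, up to probability $o(1)$, the event $\{\max_{2\le p\le M}|\lambda_p-\tl_p|\le u\sqrt{v_M}\}$ lies between the events $\bigcap_BE_B^c$ for the two levels $u\pm C/\Lambda$. Both levels still satisfy \eqref{E:u}. It therefore suffices to prove that, under \eqref{E:u},
\begin{equation}\label{E:goal}
\P\Big[\bigcap_BE_B^c\Big]\to e^{-e^{-x}}.
\end{equation}

\medskip
\noindent{\bf (B) Gaussian comparison.} By \eqref{E:cov} and \eqref{E:Gamma}, for $s,t\in(t_0,T]$,
\begin{equation}\label{E:covZ}
\cov(Z(s),Z(t))=\begin{cases}\kappa_{w_{t_B}}(t-s)+O(\Lambda^4/T),&s,t\in B,\\O(1/T),&|t-s|\ge\Lambda.\end{cases}
\end{equation}
Indeed, in the first case the integers $j\le k$ that occur satisfy $k^2-j^2=2t_B(k-j)+O(\Lambda^4)$, and both $\ell(j^2)$ and $\ell(k^2)$ equal $\ell(t_B^2)+O(\Lambda^2)$. In the second case $k^2-j^2\ge cT\Lambda$, so $\Gamma(j,k)=O(1)$.

Fix $J\ge1$. Let $B_1,\dots,B_J$ be distinct long blocks; when $J=1$, a short block is also allowed. Regard $Z'$, restricted to the grid points of these blocks, as a vector in $\mathbb R^\nu$, where $\nu\le\Lambda^7$. Let $W'$ be the Gaussian vector obtained by replacing $Z$ on each $B_a$ with an independent copy of $W_{w_{t_{B_a}}}$. Its covariance matrix $\Sigma$ satisfies $\Lambda^{-4}I\le\Sigma\le(\nu+1)I$.

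For $z\in\mathbb C^\nu$, we have $\sum_tz_tZ(t)=S_f$ for a function $f$ with $\|f\|_\infty\le C\|z\|_1/\sqrt T$ and $V(f)\le C\|z\|_1^2$. So Lemma \ref{L:laplace} and \eqref{E:covZ} give
\begin{equation}\label{E:mgf}
\mathcal L(z):=\E e^{z\cdot Z'}=(1+o(1))\,e^{z\cdot\Sigma z/2}\qquad\text{for }|z|\le2\Lambda^9,
\end{equation}
uniformly in $z$ and in the choice of blocks.

Let $\mathbf y\in[-\Lambda,\Lambda]^\nu$ and $\mathbf a=\Sigma^{-1}\mathbf y$, so that $|\mathbf a|\le\Lambda^9$. The density of $Z'$ at $\mathbf y$ is
\[(2\pi)^{-\nu}\int_{\mathbb R^\nu}\mathcal L(\mathbf a+i\theta)\,e^{-(\mathbf a+i\theta)\cdot\mathbf y}\,d\theta.\]
For $|\theta|\le\Lambda^9$, the integrand is $(1+o(1))e^{-\mathbf a\cdot\mathbf y/2}e^{-\theta\cdot\Sigma\theta/2}$, by \eqref{E:mgf}. For all $\theta$, the added noise gives
\[|\mathcal L(\mathbf a+i\theta)|\le\mathcal L(\mathbf a)\,e^{-|\theta|^2/(2\Lambda^4)}.\]
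The region $|\theta|>\Lambda^9$ is therefore negligible, both here and in the corresponding Gaussian integral, because
\[\int_{|\theta|>\Lambda^9}e^{-|\theta|^2/(2\Lambda^4)}d\theta\le e^{-\Lambda^{14}/4}(4\pi\Lambda^4)^{\nu/2},\qquad\int e^{-\theta\cdot\Sigma\theta/2}d\theta\ge(\nu+1)^{-\nu/2}.\]
Hence the ratio of the densities of $Z'$ and $W'$ tends to $1$ uniformly on $[-\Lambda,\Lambda]^\nu$. By \eqref{E:mgf}, each vector leaves this cube with probability $O(e^{-c\Lambda^2})$. Writing $P_B$ for the probability of the Gaussian analogue of $E_B$, we conclude that, uniformly,
\begin{equation}\label{E:factor}
\P[E_{B_1}\cap\dots\cap E_{B_J}]=(1+o(1))\,P_{B_1}\cdots P_{B_J}+O(e^{-c\Lambda^2}).
\end{equation}

\medskip
\noindent{\bf (C) Counting exceedances.} We have $\E(W_{w_{t_B}}(s)-W_{w_{t_B}}(t))^2\le2|s-t|$. By the Sudakov--Fernique and Borell inequalities, restricting this process to the grid and adding the noise changes its maximum over $B$ by $O(1/\Lambda)$, except with probability $O(e^{-c\Lambda^2})$. Since $u_{t_B}^2$ is of order $\Lambda$, neither error affects the asymptotics of Lemma \ref{L:pickands}.

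The covariances are nonnegative. So the probability that $W'$ both exceeds $u_{t_B}$ and falls below $-u_{t_B}$ on $B\cap\mathcal G$ is at most $\Lambda^{12}\exp(-u_{t_B}^2/(1+\Lambda^{-4}))$, which is also negligible. Therefore, uniformly in $B$,
\[P_B=(2+o(1))\,|B|\,\mu_{w_{t_B}}(u_{t_B}).\]
The function $\mu_{w_t}(u_t)$ changes by a factor $1+o(1)$ over two adjacent blocks. Also $\frac{d}{dt}\log r_t=w_t^2/t$. Substituting $t=T(1-\tau/u^2)$, we find that $u_t^2-u^2\ge c\tau$ and $u_t^2-u^2\to w^2\tau$. Dominated convergence and \eqref{E:u} give
\[\sum_BP_B\sim2\int_{t_0}^T\mu_{w_t}(u_t)\,dt\sim\frac{4(1-\kappa(w))}{w^2}\cdot\frac{T\varphi(u)}u\longrightarrow e^{-x}.\]

The short blocks contribute $O(1/\Lambda)$ to this sum. By \eqref{E:factor}, with probability tending to one $E_B$ occurs for none of them. There are at most $T$ long blocks, and $\max_BP_B\to0$. So \eqref{E:factor} shows that the $J$th factorial moment of the number of long blocks for which $E_B$ occurs tends to $e^{-Jx}$. This number is therefore asymptotically Poisson with mean $e^{-x}$, which proves \eqref{E:goal}.
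\end{proof}

\begin{proof}[Proof of Theorem \ref{T:threshold}]
{\bf (A) Sufficiency.} Suppose that $\sqrt L/\log\log m\to\infty$, and fix a small $\epsilon>0$. By Corollary \ref{C:var}, the probability that $|\lambda_p-\tl_p|\ge\epsilon$ for some $2\le p\le\min\{2L,p_*\}$ is at most $CLe^{-c\epsilon^2\sqrt L}$, which tends to zero. For the other indices it suffices to show that, with probability tending to one,
\begin{equation}\label{E:unif}
|\n(y)-\E\n(y)|\le C\epsilon\sqrt y\qquad\text{for all }y\in[L,m].
\end{equation}
Indeed, \eqref{E:unif} and \eqref{E:inv} give $|\xi_p-p|\le C\epsilon k$ for $2L<p\le p_*$. Lemma \ref{L:geom} then gives $|\lambda_p-\tl_p|\le C\epsilon+C/\sqrt L$.

Cover $[L,m]$ by $O(\sqrt L\log m)$ intervals $[y,y+y/\sqrt L]$ with $y\ge L$, and consider one of them. Since $\ell(y)\le\sqrt2\,y/\sqrt L$, Theorem \ref{T:count} gives
\[\P\big[|\n(y)-\E\n(y)|\ge\epsilon\sqrt y\big]\le2e^{-c\epsilon^2\sqrt L}.\]
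Bisect the interval repeatedly, stopping once the pieces have length at most $\epsilon\sqrt y$. A piece of generation $j\ge0$ has length $2^{-j}y/\sqrt L\ge\epsilon\sqrt y/2$, and this length bounds the variance of the increment of $\n$ over it. By \eqref{E:Bern}, the increment differs from its mean by more than $\epsilon\sqrt y/(j+1)^2$ with probability at most
\[2\exp\Big(-\frac{\epsilon^2\sqrt L\;2^j}{4(j+1)^4}\Big).\]
For large $L$, the sum of these probabilities over all pieces is at most $Ce^{-c\epsilon^2\sqrt L}$. If none of these events occurs, summing over generations gives \eqref{E:unif} at all endpoints of pieces, and monotonicity gives it on the whole interval. The total failure probability is $O(\sqrt L\,(\log m)\,e^{-c\epsilon^2\sqrt L})$, which tends to zero.

\medskip
\noindent{\bf (B) Necessity.} Suppose that $\sqrt L\le A\log\log m$ along a subsequence, for some constant $A$. Let $H=\lceil\log m\rceil$, and let $k$ range over the powers of $H$ in $[m^{1/4},m^{1/3}]$. The number of such $k$ is of order $\log m/\log\log m$, and $k+2\le k_*$ for all of them by Lemma \ref{L:mean}. The variables
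\[D_k'=\#\{j:\ k^2/H<j\le Hk^2,\ X_j\le k^2\}\]
depend on disjoint sets of indices, so they are independent. Since $\E Y_y^2\le3y^2$ for $y\ge1$,
\[\var\big(D(k^2)-D_k'\big)\le\frac{k^2}H+\E(Y_{k^2}-Hk^2)_+\le\frac{4k^2}H.\]
By Lemma \ref{L:cov}, $\var D(k^2)$ is of order $k^2/\sqrt L$. As $\sqrt L=o(H)$, so is $\var D_k'$.

Fix $\epsilon\in(0,1/8)$, small in terms of $A$. For large $m$, the Berry--Esseen theorem gives
\[\P\big[2\epsilon k\le D_k'-\E D_k'\le3\epsilon k\big]\ge c\epsilon\, e^{-C\epsilon^2\sqrt L}-\frac{CL^{1/4}}k\ge\frac1{\sqrt{\log m}}.\]
By independence, with probability tending to one this event occurs for some $k$. By Chebyshev's inequality, all the variables $D(k^2)-D_k'$ are within $\epsilon k/2$ of their means, except with probability $O(\epsilon^{-2}/\log\log m)$. Hence, with probability tending to one, some $k$ satisfies
\[\epsilon k\le\n(k^2)-k^2\le4\epsilon k.\]
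By \eqref{E:Bern}, with probability tending to one each of the sets $\{k^2-k/2<\xi\le k^2\}$ also contains an eigenvalue.

On these events, take $p=\n(k^2)$ for such a $k$. Then $k^2<p\le(k+1)^2\le p_*$ and $k^2-k/2<\xi_p\le k^2$, so $\epsilon k\le p-\xi_p\le k$. Since $kd\to1$, Lemma \ref{L:geom} gives
\[|\lambda_p-\tl_p|\ge(2\epsilon k-C)d\ge\epsilon\]
for large $m$. The maximum therefore does not tend to zero in probability.
\end{proof}

\end{document}
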